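\documentclass[a4paper,10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\est}{\widehat{\theta}_n}

\title{Contrast minimization and deconvolution in a hidden stochastic model:
a short proof of consistency and asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of El Kolei's theorem that the deconvolution contrast
estimator of a noisy nonlinear autoregression is consistent and asymptotically
normal. The Taylor remainder of the contrast, divided by the squared distance to
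the true parameter, is continuous and dominated on the whole parameter space.
Averaging it gives one inequality, which yields both strong consistency and an
almost sure linearization of the estimator. We quote no theorem on M-estimators
and no central limit theorem: the limit theorems we need are derived from those
of Birkhoff and L\'evy.
\end{abstract}

\section{Introduction}

Consider the \emph{hidden stochastic model}
\begin{equation}\label{model}
\left\lbrace\begin{array}{l}
Y_i=X_i+\varepsilon_i,\\
X_{i+1}=b_{\phi_0}(X_i)+\eta_{i+1},
\end{array}\right.
\end{equation}
in which only the $Y_i$ are observed. Each of the noises
$(\varepsilon_i)_{i\geq1}$ and $(\eta_i)_{i\geq2}$ is i.i.d., centered and square
integrable, and the two noises and $X_1$ are independent. The law of the hidden
chain depends on an unknown vector $\theta_0\in\Theta\subset\R^r$, typically
$\phi_0$ together with the variance of $\eta_i$.

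F. Comte and M.-L. Taupin \cite{CT01} estimated $\phi_0$ by a modified least
squares criterion. J. Dedecker, A. Samson and M.-L. Taupin \cite{DST14} obtained
an asymptotically normal estimator from a weighted criterion. S. El Kolei
\cite{ElK13} adapted the nonparametric contrast of F. Comte, C. Lacour and
Y. Rozenholc \cite{CLR10} to estimate all of $\theta_0$. Her Theorem~1.1, on
consistency and asymptotic normality, is the subject of this paper. Her proof,
like that of the extension by S. El Kolei and F. Pelgrin \cite{EP15}, has the two
classical stages described in \cite{NM94}: first show that the estimator is
consistent, then expand the gradient of the contrast around $\theta_0$.

Other general methods are known. D. Pollard \cite{Pol85} and R. Sherman
\cite{She93} start from a consistent estimator and compare it with the minimizer
of a local quadratic approximation. N. Hjort and D. Pollard \cite{HP93} need no
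preliminary consistency, but their criterion is convex. The deterministic
inequalities of A. Kuchibhotla \cite{Kuc18} apply without convexity, but they then
locate a critical point, which need not be the global minimizer.

Our observation is that the assumptions of \cite{ElK13} already control the
random part of the contrast to second order on \emph{all} of $\Theta$, so the two
stages can be merged. The other ideas are borrowed. Expanding the mean and the
centered part separately, normalizing the remainder and completing the square
come from the local arguments of \cite{Pol85,She93}. The two auxiliary lemmas are
classical: a uniform law in the style of R. Jennrich \cite{Jen69}, and an easy
case of I. Ibragimov's theorem \cite{Ibr62}, which we prove with the blocks of
S. Bernstein \cite{Ber27}.

\medskip
\textbf{Organization of the paper:} Section~\ref{procedure} defines the estimator
and Section~\ref{properties} states the theorem. Section~\ref{applications}
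treats the two examples of \cite{ElK13} and compares the proofs.
Appendix~\ref{tools} proves the two lemmas and Appendix~\ref{proof} proves the
theorem. Appendix~\ref{example}, which is not part of the proof, concerns the
meaning of the regularity assumption.

\medskip
\textbf{Notations:} We keep those of \cite{ElK13}. Thus
$v^*(z)=\int e^{izx}v(x)\,dx$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$
refer to $\mathbb{L}_2(\R)$. Euclidean norms are written $|\cdot|$ for vectors
and $\|\cdot\|$ for matrices, and a prime means transposition. With
$\Y_i=(Y_i,Y_{i+1})$, we set
\[
\PP_nh=\frac1n\sum_{i=1}^nh(\Y_i),\qquad \PP h=\E[h(\Y_1)],\qquad
\nu_n=\PP_n-\PP .
\]

\subsection{Procedure: the contrast and its limit}\label{procedure}

Let $f_\theta$ be the invariant density of the hidden chain under $\theta$. Put
\[
l_\theta=b_\phi f_\theta,\qquad
u_v(z)=\frac{v^*(-z)}{2\pi f_\varepsilon^*(z)},\qquad
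g_\theta(y_1,y_2)=-2y_2\,u^*_{l_\theta}(y_1),\qquad
m_\theta=\|l_\theta\|_2^2+g_\theta,
\]
where $f_\varepsilon$ is the density of $\varepsilon_1$. A \emph{contrast
estimator} $\est$ is any measurable choice of a minimizer of
$\theta\mapsto\PP_nm_\theta$ on $\Theta$.

\medskip
\textbf{Standing assumptions.} The density $f_\varepsilon$ is known and square
integrable, and $f_\varepsilon^*$ has no zero. For each $\theta$, we have
$l_\theta\in\mathbb{L}_1\cap\mathbb{L}_2$ and $u_{l_\theta}\in\mathbb{L}_1$. The
chain $(X_i)$ is stationary and ergodic. Then so is $(\Y_i)$, because the product
of an ergodic system and an i.i.d.\ shift is ergodic
\cite[Theorem~2.36]{EW11}. Birkhoff's theorem therefore gives $\nu_nh\to0$ almost
surely whenever $\PP|h|<\infty$.

\medskip
\textbf{The limit contrast.} We recall the deconvolution identity of
\cite{CLR10,ElK13}, with its proof. The function $u^*_{l_\theta}$ is real and
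bounded, and $l_\theta^*$ is integrable since $|f^*_\varepsilon|\leq1$. By
Fubini's theorem and Fourier inversion, for almost every $x$,
\[
\E\big[u^*_{l_\theta}(x+\varepsilon_1)\big]
=\int e^{izx}f_\varepsilon^*(z)u_{l_\theta}(z)\,dz
=\frac1{2\pi}\int e^{izx}l_\theta^*(-z)\,dz=l_\theta(x).
\]
The variable $Y_2-b_{\phi_0}(X_1)$ is centered and independent of
$(X_1,\varepsilon_1)$. Hence
$\PP g_\theta=-2\E[b_{\phi_0}(X_1)l_\theta(X_1)]
=-2\langle l_\theta,l_{\theta_0}\rangle$, and
\begin{equation}\label{D}
D(\theta):=\PP m_\theta-\PP m_{\theta_0}=\|l_\theta-l_{\theta_0}\|_2^2 .
\end{equation}

\subsection{Asymptotic properties of the estimator}\label{properties}

The hypotheses and their labels are those of \cite{ElK13}.

\begin{description}
\item[(ECT):] $\Theta$ is compact and contains a neighbourhood of $\theta_0$.
\item[(C):] $\E\big[\sup_{\theta\in\Theta}|Y_2u^*_{l_\theta}(Y_1)|\big]<\infty$.
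\item[(CT):] $\theta\mapsto\PP m_\theta$ has only one minimizer, and has an
invertible Hessian $V$ at $\theta_0$.
\item[(T):] \emph{Regularity.} $l_\theta(x)$ is measurable in $x$ and of class
$C^2$ in $\theta$. Every partial derivative $v$ of order one or two in $\theta$
satisfies $v\in\mathbb{L}_1\cap\mathbb{L}_2$ and $u_v\in\mathbb{L}_1$.

\emph{Moment.}
$\E\big[|Y_2u^*_{\nabla_\theta l_\theta}(Y_1)|^{2+\delta}\big]<\infty$ at
$\theta=\theta_0$, for some $\delta>0$.

\emph{Hessian dominance.}
$\E\big[\sup_{\theta\in\mathcal U}\|Y_2u^*_{\nabla^2_\theta l_\theta}(Y_1)\|\big]
<\infty$ for a neighbourhood $\mathcal U$ of $\theta_0$.
\end{description}

\begin{remark}\label{reading}
As in \cite[Appendices B.1 and B.3]{ElK13}, the regularity in (T) is understood
to pass to the contrast. That is, $u^*_{l_\theta}(y)$ is continuous in
$\theta\in\Theta$, and near $\theta_0$ it is twice differentiable, with gradient
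$u^*_{\nabla_\theta l_\theta}(y)$ and Hessian
$u^*_{\nabla^2_\theta l_\theta}(y)$. The original proof uses these properties
without listing them separately. We spell them out because the theorem would be
false if (T) concerned only $l_\theta(x)$ at fixed $x$ (see
Appendix~\ref{example}).
\end{remark}

Let $s=\nabla_\theta g_\theta|_{\theta=\theta_0}$. This is the gradient of
$m_\theta$ at $\theta_0$ up to a constant vector, which affects no covariance.
Define
\[
S_n=\nu_ns,\qquad
\Omega_k=\Cov\big(s(\Y_1),s(\Y_{k+1})\big),\qquad
\Omega=\Omega_0+\sum_{k\geq1}(\Omega_k+\Omega_k'),\qquad
\Sigma=V^{-1}\Omega V^{-1}.
\]
The expression $\Omega_0+2\sum_{k\geq1}\Omega_k$ used in \cite{ElK13} gives the
same quadratic form as $\Omega$, and so the same Gaussian limit.

\begin{theorem}\label{main}
Under the assumptions above, the contrast attains its minimum, and every
contrast estimator satisfies, almost surely,
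\begin{equation}\label{linear}
\est\longrightarrow\theta_0\qquad\text{and}\qquad
\est-\theta_0=-V^{-1}S_n+o(|S_n|).
\end{equation}
If in addition $(\Y_i)$ is geometrically ergodic (Definition~\ref{geo} in
Appendix~\ref{tools}), then
\[
\sqrt n\,(\est-\theta_0)\longrightarrow\mathcal N(0,\Sigma)\quad\text{in law.}
\]
\end{theorem}

This contains Theorem~1.1 of \cite{ElK13}, which has convergence in probability
in place of \eqref{linear}.

The strategy is as follows. We apply the uniform law of large numbers to the
Taylor remainder of $g_\theta$ divided by $|\theta-\theta_0|^2$. The Hessian
condition dominates this ratio near $\theta_0$, and (C) dominates it elsewhere.
The result is an expansion of the contrast valid on all of $\Theta$. Comparing
$\est$ with $\theta_0$ gives the first half of \eqref{linear}, and comparing it
with $\theta_0-V^{-1}S_n$ gives the second. Mixing is needed only to find the
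limit law of $\sqrt n\,S_n$.

\section{Applications}\label{applications}

\subsection{The Gaussian AR(1) model and the SV model}

We check that both examples of \cite{ElK13} satisfy the assumptions, including
Remark~\ref{reading}. Here $b_\phi(x)=\phi x$, the $\eta_i$ are
$\mathcal N(0,\sigma^2)$, and $\theta=(\phi,\sigma^2)$ ranges over a compact
subset of $(-1,1)\times(0,\infty)$. We take $\theta_0$ in its interior, with
$\phi_0\neq0$. The hidden chain is a stationary Gaussian autoregression, so it is
geometrically ergodic. With $\gamma^2=\sigma^2/(1-\phi^2)$,
\[
l^*_\theta(z)=i\phi\gamma^2z\,e^{-\gamma^2z^2/2}.
\]
The pair $(\phi\gamma^2,\gamma^2)$ is a smooth system of coordinates. When
$\phi\neq0$ it is determined by $l_\theta$, and the two partial derivatives of
$l_\theta$ are linearly independent. So \eqref{D} gives (CT).

Let $\gamma_-^2=\min_\Theta\gamma^2$. Then $u_{l_\theta}(z)$ and its derivatives
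of order at most two in $\theta$ are bounded by a constant times
\[
(1+|z|^5)\,e^{-\gamma_-^2z^2/2}\big/|f_\varepsilon^*(z)|.
\]
For Gaussian measurement noise of variance $\sigma_\varepsilon^2$, this is
integrable when $\gamma_-^2>\sigma_\varepsilon^2$, as is the case in
\cite{ElK13}. For the stochastic volatility (SV) model, the noise is a centered
log-chi-square variable with $|f^*_\varepsilon(z)|=(\cosh\pi z)^{-1/2}$, and the
bound is always integrable. In both cases dominated convergence gives the
properties of Remark~\ref{reading}. Conditions (C) and (T) follow because $Y_2$
has moments of every order.

\subsection{Comparison with the other proofs}

The proof in \cite{ElK13} quotes four general results: a uniform law of large
numbers, a consistency theorem for minimizers, a normality theorem for
M-estimators, and a central limit theorem for Markov chains \cite{Jon04}. When
these are unfolded, it requires:
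\begin{enumerate}
\item a uniform law for the contrast, and a separate argument for consistency;
\item the first order condition at $\est$, and a mean value expansion of the
gradient;
\item a second uniform law, for the empirical Hessian at random intermediate
points, and the inversion of that matrix;
\item exchanges of derivative and expectation, to center the gradient and to
identify the limit Hessian with $V$;
\item Ibragimov's theorem, from which the Markov chain theorem is deduced.
\end{enumerate}
Here the first four items are replaced by one uniform law and one inequality,
\eqref{global}. Unlike the arguments of \cite{Pol85,She93}, ours needs no
consistent estimator to start from. It is also carried out on a fixed sample
path, so it involves only limits of numerical sequences. The fifth item is
replaced by Lemma~\ref{clt}. Its proof is short because geometric mixing allows
blocks of length $\log^4n$, whose moments are controlled by the triangle
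inequality alone.

\subsection{Summary and Conclusions}

Consistency and linearization of the contrast estimator both follow from a single
global expansion. This shortens the proof of El Kolei's theorem and makes both
conclusions almost sure. The argument does not require $\Omega$ to be invertible
or the observed pairs to form a Markov chain.

\appendix

\section{Two limit theorems}\label{tools}

\begin{definition}\label{geo}
We call $(\Y_i)$ \emph{geometrically ergodic} if there are $C<\infty$ and
$0<\rho<1$ such that
\begin{equation}\label{mix}
\big|\E[AB]-\E[A]\,\E[B]\big|\leq C\rho^k\qquad(j,k\geq1)
\end{equation}
for all complex variables $A$ and $B$ of modulus at most $1$ that are functions
of $(\Y_i)_{i\leq j}$ and of $(\Y_i)_{i\geq j+k}$ respectively.
\end{definition}

This asks no more than \cite[Definition~1]{ElK13}, which requires geometric decay
of
\[
\beta_k=\int\sup_{|f|\leq1}|Q^kf(z)-\pi(f)|\,\pi(dz)
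\]
for a stationary Markov chain $(Z_i)$ with kernel $Q$ and marginal $\pi$. Indeed,
for such a chain put $f(z)=\E[B\mid Z_{j+k}=z]$. The left side of \eqref{mix} is
then $|\E[A\,(Q^kf(Z_j)-\pi(f))]|\leq2\beta_k$.

The pairs $\Y_i$ need not form a Markov chain, but \eqref{mix} covers both
natural readings of the hypothesis in that case. If $\beta_k$ is the usual
$\beta$-mixing coefficient between the past and the future of $(\Y_i)$, then
\eqref{mix} is immediate. If $\beta_k$ refers to the hidden chain, note that for
$k\geq2$ the variables $A$ and $B$ involve disjoint sets of $\varepsilon_i$.
Integrating these out gives the bound $2\beta_{k-1}$.

\begin{lemma}[Uniform law]\label{ulln}
Let $h_\theta(\y)$ be measurable in $\y$ and continuous in $\theta$ on a compact
set $K\subset\R^r$, with $\PP\sup_K|h_\theta|<\infty$. Then
$\sup_K|\nu_nh_\theta|\to0$ almost surely.
\end{lemma}

\begin{proof}
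Let $w_d=\sup\{|h_\theta-h_t|:\theta,t\in K,\ |\theta-t|\leq d\}$, and let $F$ be
a finite $d$-net of $K$. By Birkhoff's theorem, almost surely,
\[
\sup_K|\nu_nh_\theta|\leq\max_F|\nu_nh_\theta|+\PP_nw_d+\PP w_d
\longrightarrow2\,\PP w_d .
\]
By uniform continuity and dominated convergence, $\PP w_d\to0$ along
$d=1,\frac12,\frac13,\dots$
\end{proof}

\begin{lemma}[Gaussian limit]\label{clt}
Assume \eqref{mix}. Let $\xi_j=h(\Y_j)$ be real and centered, with
$M=\E|\xi_1|^{2+\delta}<\infty$ for some $0<\delta\leq1$, and put
$c_k=\E[\xi_1\xi_{k+1}]$. Then $\tau^2=c_0+2\sum_{k\geq1}c_k$ converges
absolutely, and
\[
\E\, e^{i(\xi_1+\dots+\xi_n)/\sqrt n}\longrightarrow e^{-\tau^2/2}.
\]
\end{lemma}

\begin{proof}
Split each $\xi_j$ according to whether $|\xi_j|\leq T$. The large part has
second moment at most $MT^{-\delta}$, so \eqref{mix} and the Cauchy--Schwarz
inequality give $|c_k|\leq CT^2\rho^k+2(c_0MT^{-\delta})^{1/2}$. The choice
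$T=\rho^{-k/4}$ shows that $\Gamma=c_0+2\sum_{k\geq1}|c_k|$ is finite. Expanding
the squares, we get
\begin{equation}\label{var}
\E\Big(\sum_{j\in I}\xi_j\Big)^2\leq\Gamma\,|I|\ \text{ for finite }I,
\qquad \frac1p\,\E(\xi_1+\dots+\xi_p)^2\to\tau^2\ \text{ as }p\to\infty.
\end{equation}

Take $q=\lceil\log^2n\rceil$, $p=q^2$ and $N=\lfloor n/(p+q)\rfloor$, so that
$Np/n\to1$. In $\{1,\dots,n\}$ choose $N$ intervals of length $p$ separated by
gaps of length $q$. Let $B_1,\dots,B_N$ be the sums of $\xi_j/\sqrt n$ over these
intervals. The remaining $o(n)$ indices contribute a term that tends to $0$ in
$\mathbb{L}_2$, by \eqref{var}, and may be ignored. Applying \eqref{mix} to one
block at a time,
\[
\big|\E\,e^{i(B_1+\dots+B_N)}-(\E\,e^{iB_1})^N\big|\leq NC\rho^q\longrightarrow0.
\]
Finally, $|e^{ix}-1-ix+x^2/2|\leq|x|^{2+\delta}$, and Minkowski's inequality gives
$\E|B_1|^{2+\delta}\leq M(p/\sqrt n)^{2+\delta}$. Hence, by \eqref{var},
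\[
N\big(\E\,e^{iB_1}-1\big)=-\tfrac12N\,\E B_1^2+O\big(p^{1+\delta}n^{-\delta/2}\big)
\longrightarrow-\tau^2/2,
\]
and so $(\E\,e^{iB_1})^N\to e^{-\tau^2/2}$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{proof}

We translate the parameter so that $\theta_0=0$. As $\|l_\theta\|_2^2$ is not
random, $\est$ minimizes
\[
\Delta_n(\theta):=\PP_nm_\theta-\PP_nm_0=D(\theta)+\nu_n(g_\theta-g_0).
\]

\subsection{Existence of the estimator and shape of the limit contrast}

By Fatou's lemma, $\|l_\theta\|_2^2$ and $D(\theta)$ are lower semicontinuous in
$\theta$. So $\PP_nm_\theta$ is lower semicontinuous, and attains its minimum on
the compact set $\Theta$.

By \eqref{D} and (CT), $D$ vanishes at the interior point $0$ and is positive
elsewhere. Its invertible Hessian $V$ is therefore positive definite, and for
some $c>0$,
\begin{equation}\label{shape}
D(\theta)=\tfrac12\theta'V\theta+o(|\theta|^2)\ \text{ as }\theta\to0,
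\qquad D(\theta)\geq c|\theta|^2\ \text{ on }\Theta.
\end{equation}
The inequality follows from the expansion in a small open ball around $0$. On the
rest of $\Theta$, which is compact, $D$ has a positive minimum.

\subsection{The global expansion}

Let $H$ be the Hessian of $\theta\mapsto g_\theta$ at $0$. Both $s$ and $H$ are
integrable by (T). Define $R_\theta$ on $\Theta$ by $R_0=0$ and
\begin{equation}\label{taylor}
g_\theta-g_0=\theta's+\tfrac12\theta'H\theta+|\theta|^2R_\theta .
\end{equation}
Then $\theta\mapsto R_\theta$ is continuous: at $0$ by Taylor's formula, and
elsewhere because $g_\theta$ is. For a small fixed $d>0$, the Lagrange form of
the remainder and \eqref{taylor} give respectively
\[
|R_\theta|\leq\sup_{|t|\leq d}\|\nabla^2g_t\|\ \text{ if }|\theta|\leq d,
\qquad
|R_\theta|\leq\frac2{d^2}\sup_{t\in\Theta}|g_t|+\frac{|s|}d+\frac{\|H\|}2
\ \text{ if }|\theta|>d .
\]
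These bounds are integrable by (T) and (C). So Lemma~\ref{ulln} and Birkhoff's
theorem show that
$e_n:=\frac12\|\nu_nH\|+\sup_\Theta|\nu_nR_\theta|$ tends to $0$ almost surely.
Applying $\nu_n$ to \eqref{taylor}, we obtain
\begin{equation}\label{global}
\big|\Delta_n(\theta)-D(\theta)-\theta'S_n\big|\leq e_n|\theta|^2
\qquad\text{for every }\theta\in\Theta .
\end{equation}

\subsection{Proof of the consistency and of the asymptotic normality}

Almost every sample path satisfies $e_n\to0$ and $S_n\to0$; fix such a path. By
\eqref{shape} and \eqref{global},
\[
0=\Delta_n(0)\geq\Delta_n(\est)\geq(c-e_n)|\est|^2-|\est|\,|S_n| .
\]
Thus $|\est|\leq2|S_n|/c$ for large $n$, and in particular $\est\to0$.

The point $t_n=-V^{-1}S_n$ is also $O(|S_n|)$, and lies in $\Theta$ for large
$n$. At both $\theta=\est$ and $\theta=t_n$, formulas \eqref{shape} and
\eqref{global} give
\[
\Delta_n(\theta)=\tfrac12(\theta-t_n)'V(\theta-t_n)-\tfrac12t_n'Vt_n+o(|S_n|^2).
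\]
Since $\Delta_n(\est)\leq\Delta_n(t_n)$ and $V$ is positive definite,
$\est-t_n=o(|S_n|)$. This proves \eqref{linear}.

Now assume \eqref{mix}. We may take $\delta\leq1$ in (T). For $a\in\R^r$,
Lemma~\ref{clt} with $h=a'(s-\PP s)$ shows that the series $a'\Omega a$ converges
and that $\E\,e^{ia'\sqrt nS_n}\to e^{-a'\Omega a/2}$. By L\'evy's continuity
theorem, $\sqrt n\,S_n\to\mathcal N(0,\Omega)$ in law. Then \eqref{linear} and
Slutsky's lemma give $\sqrt n\,\est\to\mathcal N(0,V^{-1}\Omega V^{-1})$. \qed

\begin{remark}
As in \cite{ElK13}, consistency alone needs no derivatives. If $l_\theta(x)$ and
$u^*_{l_\theta}(y)$ are only continuous in $\theta$, then (C) and
Lemma~\ref{ulln} give $D(\est)\leq2\sup_\Theta|\nu_ng_\theta|\to0$ almost surely.
By lower semicontinuity and uniqueness of the minimizer, $\theta_0$ is the only
limit point of $(\est)$.
\end{remark}

\section{On the regularity assumption}\label{example}

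We show that the continuity in Remark~\ref{reading} does not follow from the
pointwise wording of (T), and that consistency can fail without it.

Let $\Theta=[0,\frac12]$, let $\eta_i$ be uniform on $[-2,2]$, and let
$\varepsilon_i$ be a sum of two independent Laplace variables, with
$f_\varepsilon^*(z)=(1+z^2)^{-2}$. For smooth compactly supported $v$, the
function $u_v$ is integrable and $u_v^*=(1-\partial_x^2)^2v$. Take a smooth
$\psi$ supported in $[-1,1]$ with $0\leq\psi\leq\psi(0)=1$, and set
\[
b_\theta(x)=\psi(x)\big(\theta+\theta^8\cos(x/\theta^2)\big),\qquad b_0=0 .
\]
Since $|b_\theta|\leq1$, the transition density equals $\frac14$ on $[-1,1]$ from
every starting point. So the chain is geometrically ergodic by Doeblin's
condition, and $l_\theta=b_\theta/4$. This function is $C^2$ in $\theta$ for each
$x$. For each $\theta$, it and its first two derivatives in $\theta$ are smooth
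and compactly supported in $x$. Uniformly in $y$ and $\theta>0$,
\[
u^*_{l_\theta}(y)=\tfrac14\psi(y)\cos(y/\theta^2)+O(\theta),
\]
which gives (C). For $0<\theta_0<\frac12$, the moment and Hessian conditions hold
because $l_\theta(x)$ is jointly smooth for $\theta>0$ and $Y_2$ has all moments.
Condition (CT) holds by \eqref{D}, because $l_\theta(0)=(\theta+\theta^8)/4$ has a
positive derivative. Thus every hypothesis holds in its pointwise wording.

The vector $(Y_1,\dots,Y_n)$ has a density, so its coordinates are almost surely
linearly independent over $\mathbb{Q}$. By Kronecker's theorem, the points
$\lambda(Y_1,\dots,Y_n)$ with $\lambda\geq\Lambda$ are then dense modulo $2\pi$,
for every $\Lambda$. So along some sequence $\theta\to0$ we have
$\cos(Y_i/\theta^2)\to\mathrm{sign}(Y_{i+1})$ for all $i\leq n$. Hence, almost
surely,
\[
\inf_\Theta\PP_nm_\theta\leq-\frac1{2n}\sum_{i=1}^n|Y_{i+1}|\psi(Y_i)
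\longrightarrow-\tfrac12\E\big[|Y_2|\psi(Y_1)\big]\leq-\kappa,
\qquad \kappa=\frac18\int_{-1}^1\E[\psi(x+\varepsilon_1)]\,dx .
\]
The last inequality uses $\E|a+\eta_2|\geq1$ for every real $a$.

The constant $\kappa>0$ does not depend on $\theta_0$, so we may choose
$\theta_0$ with $\|l_{\theta_0}\|_2^2<\kappa$. By Lemma~\ref{ulln}, the minimum of
$\PP_nm_\theta$ over $[\theta_0/2,\frac12]$ tends to
$-\|l_{\theta_0}\|_2^2>-\kappa$. Almost surely, for large $n$, this neighbourhood
of $\theta_0$ therefore contains no minimizer of the contrast over $\Theta$.

\end{document}
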